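# The Query Complexity of Stochastic Zeroth-Order Optimization with a Sparse Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many function evaluations are needed to solve a smooth convex stochastic program in $\mathbb R^d$ that has an $s$-sparse minimizer. For a $\mu$-strongly convex objective with condition number $\kappa$ and gradient variance $\sigma^2$, the number needed for accuracy $\epsilon$ is

$$\widetilde\Theta\Big(\min\{s\kappa,\ \sqrt{sd\kappa},\ sd\}+\frac{s\sigma^2}{\mu\epsilon}\Big)$$

for all $s,d,\kappa,\sigma$. An analogous formula holds without strong convexity, and there the lower bound holds already for quadratics. This settles the optimality question of Liu and Yang. The main step is a lower bound that yields all three regimes from one construction, in which singular blocks are hidden among Wishart matrices. The first two regimes are attained by known methods. For the third we give a cutting-plane method whose cost is near-linear in $d$ and in which noise enters additively.

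## 1 Introduction

When gradients are unavailable, the cost of convex minimization usually grows with the number of variables. Liu and Yang [1] asked how much of this growth can be avoided if only the *solution* is sparse, while the gradients may be dense. Their stochastic zeroth-order optimization (S-ZOO) problem is

$$\min_{x\in\mathbb R^d}\ \{F(x):=\mathbb E[f(x,\xi)]\},\tag{1}$$

where $F$ is convex and $f(\cdot,\xi)$ is continuously differentiable. We write $F^*$ for the optimal value, take $d\ge8$, and work under their assumptions.

**Assumption 1.** There are iid copies $\xi_1,\xi_2,\dots$ of $\xi$. A query names a point $x$ and an index $j$, and returns $f(x,\xi_j)$. Nothing else is observed.

**Assumption 2.** For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$, where $\sigma\ge0$.

**Assumption 3.** The map $\nabla f(\cdot,\xi)$ is $L$-Lipschitz for almost every $\xi$.

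**Assumption 4.** Problem (1) has a minimizer $x^*$ with $\|x^*\|_0\le s$ and $\|x^*\|\le R$, where $1\le s\le d$.

Here $R$ bounds the Euclidean norm, so $\|x^*\|_1\le\sqrt sR$. Our second theorem also uses the following condition.

**Assumption 5.** The function $F$ is strongly convex with modulus $\mu\in(0,L]$.

Let $\mathcal N_{\rm cvx}$ be the least $n$ such that some randomized algorithm, using at most $n$ queries, returns $\hat x$ with $F(\hat x)\le F^*+\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–4. Define $\mathcal N_{\rm sc}$ in the same way under Assumptions 1–5. Algorithms know the parameters and may use arbitrary Borel rules. They may query anywhere, reuse samples, and return dense points.

Several methods achieve logarithmic or smaller dependence on $d$ by assuming sparse or compressible gradients [2, 3, 4, 5]. Without that assumption, [1] obtains rates of order $\epsilon^{-3}\ln d$ in the convex case and $\epsilon^{-2}\ln d$ in the strongly convex case, and hypothesizes that they are optimal. The methods of Gorbunov, Dvurechensky and Gasnikov [6], which use only a bound on $\|x^*\|_1$, already have better dependence on $\epsilon$. What remained open was the true complexity, including whether sparsity is worth more than the 1-norm bound it implies.

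Strong lower bounds for exact function values are recent. Kerger [7] and Zhang et al. [8] show that the $\widetilde O(d^2)$ bound of Protasov [9] is nearly optimal for nonsmooth functions. Dorn et al. [10] treat smooth functions, including those with a minimizer in a 1-norm ball. The minimizers in these constructions are not required to be sparse. Confining the construction of [10] to $s$ coordinates gives at most $s^2$, however large $d$ and the condition number are.

We show that the answer is governed by

$$\Phi(\kappa):=\min\{s\kappa,\sqrt{sd\kappa},sd\}=\begin{cases}s\kappa,&\kappa\le d/s,\\ \sqrt{sd\kappa},&d/s\le\kappa\le sd,\\ sd,&\kappa\ge sd.\end{cases}$$

Table 1 compares this with earlier bounds.

**Table 1.** Query complexity under Assumptions 1–4. Here $\kappa=LR^2/\epsilon$, except in the last row.

| Reference | Bound | Further conditions |
|---|---|---|
| [1] | $O(\epsilon^{-3}\ln d)$ | other parameters fixed |
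| [1] | $O(\epsilon^{-2}\ln d)$ | the same, and Assumption 5 |
| [6] | $\widetilde O(\min\{s\kappa,\sqrt{sd\kappa}\}+s\sigma^2R^2/\epsilon^2)$ | none |
| [9] | $\widetilde O(d^2)$ | no noise |
| [10], on $s$ coordinates | $\Omega(s\min\{s,\sqrt\kappa\})$ | none |
| Theorem 1 | $\widetilde\Theta(\Phi(\kappa)+s\sigma^2R^2/\epsilon^2)$ | none |
| Theorem 2 | $\widetilde\Theta(\Phi(L/\mu)+s\sigma^2/(\mu\epsilon))$ | Assumption 5 |

Our lower bound uses a block-diagonal Wishart matrix in which a few blocks are made exactly singular. These blocks carry the minimizer. We prove that locating them takes a constant fraction of the queries needed to learn the whole matrix. Wishart instances were used for gradient oracles in [11]. From [10] we take two tools for a Wishart matrix conditioned on linear measurements: a trace identity, and a comparison between its mean inverse and its inverse mean. We prove the block versions that we need. The new step is to read the mean inverse as the likelihood ratio of a planted singularity.

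For the upper bound $sd$, we eliminate the points of a net $X$ of sparse vectors. Centerpoint methods [12, 13] do this with $O(d\ln|X|)$ gradients, each costing about $d$ function values. We show that a cut of the same average strength costs only polylogarithmically many values. Eliminating a $k/d$ fraction of a point set with about $k$ queries is an idea of Hopkins, Kane, Lovett and Mahajan [14], who used it to learn the signs of one fixed linear function.

### 1.1 Outline

Section 2 describes how gradients are probed, and Section 3 gives the algorithm. Section 4 proves the matching bounds in the convex and strongly convex cases. Section 5 concludes. Technical proofs are in Appendix A.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_0$ for the number of nonzero entries, and $e_i$ for the standard basis vectors. The letters $c,C$, with or without subscripts, denote positive universal constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell:=\ln(dLR^2/\epsilon)$.

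## 2 Gradient approximation via random probes

Fix $\epsilon,D>0$, an integer $k\ge1$, a point $p$, and a positive definite matrix $\Gamma$ with $\|\Gamma\|\le D/\sqrt d$. Put

$$M=\Big\lceil1+\frac{\sigma^2D^2}{d\epsilon^2}\Big\rceil .$$

A *probe* draws $z\sim\mathcal N(0,I_d)$ and $M$ fresh samples $\xi^1,\dots,\xi^M$. It returns $(z,Y)$, where

$$Y=\frac1M\sum_{j=1}^M\frac{f(p+\delta\Gamma z,\xi^j)-f(p,\xi^j)}{\delta},\qquad\delta=\frac{2\epsilon}{L\sqrt k\,\|\Gamma z\|^2}.$$

A probe costs $2M$ queries.

**Lemma 1.** *Let $\theta=\Gamma\nabla F(p)$. Then $Y=\langle\theta+\zeta,z\rangle+e$, where $\zeta$ is independent of $z$, $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\epsilon^2$, and $|e|\le\epsilon/\sqrt k$.*

*Proof.* Take $\zeta=\Gamma M^{-1}\sum_j(\nabla f(p,\xi^j)-\nabla F(p))$. Assumption 2 gives $\mathbb E\|\zeta\|^2\le\sigma^2D^2/(dM)\le\epsilon^2$. Assumption 3 bounds the Taylor remainder by $L\delta\|\Gamma z\|^2/2=\epsilon/\sqrt k$. ∎

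## 3 The proposed candidate-elimination algorithm

Algorithm 1 takes a finite set $X$ of diameter at most $D$. Let $C_1,C_2\ge1$ be the constants fixed in Appendix A.1, and let $\bar k$ be the least power of two with $\bar k\ge(16C_2)^2d$. Set

$$T=\lceil16\bar k\ln(100|X|)\rceil,\qquad G=LD+\sqrt{2L\epsilon},\qquad\rho=\min\{\epsilon/G,\ D/\sqrt d\}.$$

Let $J$ be the least odd integer with $J\ge6\ln(100T)$.

> **Algorithm 1: Candidate elimination.**
>
> Set $S=X$ and fix $x^1\in X$. Repeat Steps 1–3 for $T$ rounds, or until $S$ is empty.
>
> **Step 1.** Draw $k\in\{1,2,4,\dots,\bar k\}$. Each $k\ge2$ has probability $1/(2k)$, and $k=1$ has the remaining probability.
>
> **Step 2.** Call Algorithm 2 on $(S,k)$ to obtain a point $p$, weights $w_x$, and scores $l_x$.
>
> **Step 3.** If $k<\bar k$, delete every $x\in S$ with $l_x>\epsilon$. If $k=\bar k$, delete every $x\in S$ with $l_x>-17\epsilon w_x$, and record $p$ with an estimate of $F(p)-F(x^1)$. The estimate is the median of $J$ averages, each of $5dM$ independent copies of $f(p,\xi)-f(x^1,\xi)$.
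>
> **Output.** The recorded point with the least estimate, or $x^1$ if none was recorded.

The subroutine rescales the remaining candidates and bounds the linearized objective at each of them from below. We write $\mathbb E_S$ for the average over $x\in S$.

> **Algorithm 2: Per-round subroutine.**
>
> **Step 1.** Choose weights $w_x$ as in Proposition 1(a), and set
> $$p=\frac{\mathbb E_S\,w_xx}{\mathbb E_S\,w_x},\qquad v_x=w_x(x-p),\qquad\Sigma=\mathbb E_S\,v_xv_x^\top+\rho^2I,$$
> $$\Gamma=\Big(\Sigma^{-1}+\frac{9d}{D^2}I\Big)^{-1/2},\qquad u_x=\Gamma^{-1}v_x,\qquad\|h\|_\star=\mathbb E_S|\langle h,u_x\rangle|+\frac\rho{\sqrt d}\|\Gamma^{-1}h\|_1.$$
>
> **Step 2.** Take $Jk$ probes at $(p,\Gamma)$. With $\lambda=C_1\sqrt{d/k}$, let $\hat\theta$ minimize
> $$h\mapsto\frac1{Jk}\sum_i|Y_i-\langle h,z_i\rangle|+\lambda\|h\|_\star.$$
>
> **Step 3.** Take fresh probes indexed $0,\dots,k$ and put $r_i=Y_i-\langle\hat\theta,z_i\rangle$. For each $x\in S$ compute
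> $$\langle\hat\theta,u_x\rangle+\frac1k\sum_{i=1}^kr_i\langle z_i,u_x\rangle-300\,(20|r_0|+801\epsilon)\sqrt{d/k}.\tag{2}$$
> Do this $J$ times independently, and let $l_x$ be the median of the $J$ values.

**Proposition 1.** *(a) There are weights $w_x\in(0,1]$, at least half of them equal to $1$, such that $v_x^\top\Sigma^{-1}v_x\le16d$ for all $x\in S$.*

*(b) Suppose $\|\nabla F(p)\|\le G$. Let $y_x=w_x\langle\nabla F(p),x-p\rangle$ and $A=\mathbb E_S|y_x|$. For each $x\in S$ and each $k\le\bar k$,*

$$\mathbb P(l_x>y_x)\le\frac1{100T},\qquad\mathbb P\Big(l_x\ge y_x-\frac{(A+\epsilon)\bar k}{16k}\Big)\ge\frac12.$$

*Proof.* See Appendix A.1. ∎

## 4 Main complexity results

### 4.1 Complexity of convex S-ZOO problems

We first analyze Algorithm 1.

**Lemma 2.** *Let Assumptions 1–3 hold, and suppose that some $\bar x\in X$ has $F(\bar x)\le F^*+\epsilon$. With probability at least $0.97$, Algorithm 1 returns $\hat x$ with $F(\hat x)\le F^*+20\epsilon$. Its expected number of queries is at most*

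$$C\Big(d+\frac{\sigma^2D^2}{\epsilon^2}\Big)\ln(2|X|)\,\ln d\,\ln\big(d\ln(2|X|)\big).$$

*Proof.* Every $p$ lies in the convex hull of $X$, so $\|\nabla F(p)\|\le\|\nabla F(\bar x)\|+LD\le G$. The choice of $p$ gives $\mathbb E_Sy_x=0$. Hence the positive and negative parts of $y_x$ each have average $A/2$. We claim that each round deletes an expected fraction at least $1/(16\bar k)$ of $S$.

Suppose $A\ge8\epsilon$. For $x$ with $y_x\ge A/4$, let $j\ge0$ be the largest integer with $2^jA/4\le y_x$. By (8) in Appendix A.1, $y_x\le25d(A+\epsilon)$, so $2^j\le\bar k$. If $k=\bar k2^{-j}$, then with probability at least $1/2$,

$$l_x\ge2^jA\Big(\frac14-\frac9{128}\Big)>\epsilon.$$

Thus $x$ is deleted with probability at least $2^j/(4\bar k)\ge y_x/(2A\bar k)$. Since $\mathbb E_S[y_x\mathbf 1\{y_x\ge A/4\}]\ge A/4$, the claim follows in this case.

Suppose $A<8\epsilon$. At most a quarter of $S$ has $y_x<-16\epsilon$. So at least a quarter has both $w_x=1$ and $y_x\ge-16\epsilon$. When $k=\bar k$, each such point is deleted with probability at least $1/2$. This proves the claim.

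It follows that $S$ is empty at the end, except with probability $|X|e^{-T/(16\bar k)}\le0.01$. Except with a further probability $0.01$, every round with $\bar x\in S$ has

$$l_{\bar x}\le y_{\bar x}\le w_{\bar x}\big(F(\bar x)-F(p)\big)\le\epsilon.$$

On these events $\bar x$ is deleted in a round with $k=\bar k$. The point recorded in that round satisfies $F(p)<F(\bar x)+17\epsilon$.

Integrating Assumption 2 along a segment shows that $f(p,\xi)-f(x^1,\xi)$ has variance at most $\sigma^2D^2$. By the Chebyshev and Hoeffding inequalities, all recorded estimates are accurate to within $\epsilon$, except with probability $Te^{-J/6}\le0.01$. This gives the error bound.

Finally, a round costs $O(JMk)$ queries, and $\mathbb Ek=O(\ln d)$. ∎

We turn to the lower bound. Let $\mathcal W$ be the law of $W=Z^\top Z$, where $Z$ is a $(b+1)\times b$ standard Gaussian matrix. Let $\mathcal W^\circ$ be the law of

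$$W-\frac{aa^\top}{a^\top W^{-1}a},\tag{3}$$

where $a$ is an independent uniform unit vector. The matrix (3) is positive semidefinite with a one-dimensional kernel. By rotation invariance, the direction of that kernel is uniform.

**Lemma 3.** *Under $\mathbb P_0$, let $W_1,\dots,W_N$ be independent with law $\mathcal W$. Let $\mathbb P_B$ be the same distribution, except that $W_B$ has law $\mathcal W^\circ$. Suppose that $n$ adaptively chosen linear functionals of $(W_1,\dots,W_N)$ are observed exactly. For any Borel functions $\psi_B$ of the observations with values in $[0,1]$,*

$$\frac1N\sum_{B=1}^N(\mathbb E_0\psi_B-\mathbb E_B\psi_B)\le\tau+\sqrt{2\tau},\qquad\tau=\frac{2n}{Nb(b+1)}.$$

*Proof.* See Appendix A.2. ∎

**Proposition 2.** *Let $\kappa=LR^2/\epsilon\ge C_3\ln^2d$. Suppose an algorithm finds an $\epsilon$-optimal point with probability at least $2/3$ for every noise-free convex quadratic that has minimum $0$ and satisfies Assumptions 3 and 4. Then it needs at least $c\,\Phi(\kappa/\ln^2d)$ queries.*

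*Proof.* **Step 1: the instance.** Let $b,q\ge1$ and $K\ge2$ be integers with $qb\le s$ and $qKb\le d$. Arrange $qKb$ coordinates into $q$ groups, each made of $K$ blocks of size $b$. Write $x_B$ for the subvector on block $B$, and $x_{B,1}$ for its first entry.

Let $\mathcal W^\bullet$ be $\mathcal W^\circ$ conditioned on its unit kernel vector $v$ having $|v_1|\ge0.01/\sqrt b$. This event has probability at least $0.99$. In each group $g$, choose a block $I_g$ uniformly at random and draw $W_{I_g}$ from $\mathcal W^\bullet$. Draw the remaining, *regular*, blocks from $\mathcal W$. All choices are independent. With $\Lambda=CK\ln(2K)$, define

$$Q(x)=\sum_{g=1}^qQ_g(x),\qquad Q_g(x)=\sum_{B\in g}x_B^\top W_Bx_B+\frac1\Lambda\Big(1-\sum_{B\in g}x_{B,1}\Big)^2.\tag{4}$$

On each block $I_g$ place the corresponding vector $v/v_1$, and put zero elsewhere. The resulting $x^*$ satisfies

$$Q(x^*)=0,\qquad\|x^*\|_0\le s,\qquad\|x^*\|^2\le R_0^2:=10^4qb.$$

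The matrix (3) is at most $W$. So the standard tail bound for the norm of a Gaussian matrix shows that, with probability at least $0.99$, $\|\nabla^2Q\|\le L_0:=C(b+\ln d)$.

Put $\epsilon_0=q/(1600\Lambda)$. Then

$$L_0R_0^2/\epsilon_0\le C_4Kb^2\ln^2d.\tag{5}$$

**Step 2: a good solution locates the singular blocks.** For a regular block, $(W_B^{-1})_{11}$ has the law of $1/\chi^2_2$, so it exceeds $t$ with probability at most $1/(2t)$. Call a group *good* if these entries sum to at most $\Lambda$ over its regular blocks. By truncation at $\Lambda$ and Markov's inequality, a group fails to be good with probability at most

$$\frac K{2\Lambda}+\frac{K(1+\frac12\ln\Lambda)}\Lambda\le0.01,$$

once the constant in $\Lambda$ is large enough.

Suppose $g$ is good and $Q_g(x)\le1/(16\Lambda)$. Then $\sum_{B\in g}x_{B,1}\ge3/4$. On the other hand, Cauchy–Schwarz gives

$$\sum_{B\in g,\,B\ne I_g}|x_{B,1}|\le\sum_{B\in g,\,B\ne I_g}\sqrt{(W_B^{-1})_{11}}\sqrt{x_B^\top W_Bx_B}\le\frac14.$$

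So $I_g$ is the unique block of $g$ that maximizes $|x_{B,1}|$.

Given the output $\hat x$ of an algorithm, let $\hat I_g$ maximize $|\hat x_{B,1}|$ over $B\in g$. If $Q(\hat x)\le\epsilon_0$, then at most $0.01q$ groups have $Q_g(\hat x)>1/(16\Lambda)$. Therefore

$$\frac1q\sum_g\mathbb P(\hat I_g=I_g)\ge\mathbb P\big(Q(\hat x)\le\epsilon_0\big)-0.02.\tag{6}$$

**Step 3: the singular blocks cannot be located.** Suppose the algorithm makes $n\le qKb^2/4000$ queries. Condition on its random seed, on all indices $I_g$, and on all matrices $W_{I_g}$. Each value of $Q$ is then a known constant plus a linear functional of the $N=q(K-1)$ regular blocks.

Apply Lemma 3 with $\psi_B=\mathbf 1\{\hat I_g=I_g\}$, where $g$ is the group of $B$. Here $\tau\le10^{-3}$, so $\tau+\sqrt{2\tau}\le0.05$. Replacing $\mathcal W^\circ$ by $\mathcal W^\bullet$ in $\mathbb P_B$ changes probabilities by at most $0.01$.

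Now remove the conditioning. The left side of (6) is at most $0.06$ plus the probability that $\hat I_g=I_g$ in a modified experiment. In it, we choose $g$ uniformly, choose a block $B\ne I_g$ of $g$ uniformly, and redraw $W_B$ from $\mathcal W^\bullet$. The indices $I_g$ and $B$ are then exchangeable given the matrices, so that probability is at most $1/2$. Hence

$$\mathbb P\big(Q(\hat x)\le\epsilon_0\big)\le0.58<0.99\cdot\tfrac23.\tag{7}$$

**Step 4: the parameters.** We may assume $s\le d/2$, since this changes $\Phi$ by at most a factor of $3$. Take $C_3=2C_4$ and $\bar\kappa=\kappa/(C_4\ln^2d)\ge2$. Choose

$$K=\lfloor\min\{d/s,\bar\kappa\}\rfloor,\qquad b=\big\lfloor\min\{s,\sqrt{\bar\kappa/K}\}\big\rfloor,\qquad q=\lfloor s/b\rfloor.$$

These satisfy the requirements of Step 1, and $Kb^2\le\bar\kappa$. By (5), the function $(\epsilon/\epsilon_0)Q(R_0x/R)$ is an admissible instance with probability at least $0.99$. By (7), the algorithm must use more than $qKb^2/4000$ queries. Finally,

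$$qKb^2\ge\tfrac12sKb\ge\tfrac14\min\{s^2K,\ s\sqrt{K\bar\kappa}\}\ge\tfrac18\Phi(\bar\kappa).\qquad∎$$

The noise term comes from a Gaussian argument in the spirit of [15]. We include it because samples may be reused here.

**Lemma 4.** *If $\epsilon\le c_0\mu R^2$, then $\mathcal N_{\rm sc}>\max\{s/2,\ c\,s\sigma^2/(\mu\epsilon)\}$, even for quadratics with Hessian $\mu I$.*

*Proof.* On the first $s$ coordinates, draw $x^*\sim\mathcal N(0,r^2I_s/s)$ and $\xi\sim\mathcal N(0,\sigma^2I_s/s)$. Let

$$f(x,\xi)=\tfrac\mu2\|x\|^2-\langle\mu x^*+\xi,x\rangle.$$

Orthonormalize the queries made on each sample. Every nonredundant answer then has the form $\mu\langle a_t,x^*\rangle$ plus independent $\mathcal N(0,\sigma^2/s)$ noise, where the unit vector $a_t$ is determined by the past. So the posterior of $x^*$ is Gaussian.

If $n\le s/2$, at least $s/2$ eigenvalues of the posterior covariance equal $r^2/s$. If $\sigma>0$ and $n\le s\sigma^2/(\mu r)^2$, the posterior precision has trace at most $2s^2/r^2$. In either case, at least $s/2$ covariance eigenvalues are at least $r^2/(4s)$. Anderson's inequality gives, for a small constant $c_1$,

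$$\mathbb P(\|\hat x-x^*\|^2\le c_1r^2)\le\mathbb P(\chi^2_{\lceil s/2\rceil}\le4c_1s)\le\tfrac14.$$

Take $r^2=2\epsilon/(c_1\mu)$ and $c_0=c_1/20$. Then $\|x^*\|\le R$ with probability at least $0.9$. A valid algorithm would make the displayed probability at least $0.6$, a contradiction. ∎

**Theorem 1.** *Let $\kappa=LR^2/\epsilon\ge1/c_0$. For all $1\le s\le d$ and $\sigma\ge0$,*

$$c\Big[\Phi\Big(\frac\kappa{\ln^2d}\Big)+s+\frac{s\sigma^2R^2}{\epsilon^2}\Big]\le\mathcal N_{\rm cvx}\le C\ell^3\Big[\Phi(\kappa)+\frac{s\sigma^2R^2}{\epsilon^2}\Big].$$

*The lower bound holds for quadratic objectives. The upper bound holds for every $\kappa\ge1$, with success probability $0.9$ and two queries per sample.*

*Proof.* For the lower bound, apply Lemma 4 with $\mu=\epsilon/(c_0R^2)\le L$ to get the last two terms. Proposition 2 gives the first term when $\kappa\ge C_3\ln^2d$. Otherwise that term is at most $C_3s$.

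For the upper bound we use the following result of [6], for the methods RDFDS and ARDFDS with the 1-norm proximal setup, started at the origin. Under Assumptions 1–3, if $\|x^*\|_1\le R_1$ and $\epsilon\le LR_1^2$, the better of the two achieves $\mathbb EF(\hat x)-F^*\le\epsilon$ with

$$O\Big(\ln^2d\,\Big[\min\Big\{\frac{LR_1^2}\epsilon,\sqrt{\frac{dLR_1^2}\epsilon}\Big\}+\frac{\sigma^2R_1^2}{\epsilon^2}\Big]\Big)$$

two-point queries. Taking $R_1=\sqrt sR$ and accuracy $\epsilon/10$, Markov's inequality gives the branches $s\kappa$ and $\sqrt{sd\kappa}$.

For the branch $sd$, put $\epsilon'=\epsilon/20$. In each $s$-dimensional coordinate subspace, take a $\sqrt{\epsilon'/L}$-net of the ball of radius $R$, and let $X$ be the union. The nets can be chosen so that $\ln|X|\le Cs\ell$. Since $\nabla F(x^*)=0$, some point of $X$ is $\epsilon'$-optimal. Apply Lemma 2 with $D=2R$ and accuracy $\epsilon'$, stopping at $100$ times the bound on the expected cost. ∎

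**Remark 1.**

- *Dimension-insensitivity excludes acceleration.* When $d\ge s\kappa$, the complexity is linear in $\kappa$ up to logarithms. The case $s=1$ also shows that $\widetilde\Theta(LR_1^2/\epsilon+\sigma^2R_1^2/\epsilon^2)$ is the optimal rate under the weak sparsity condition $\|x^*\|_1\le R_1$ of [1], whenever $d\ge LR_1^2/\epsilon$.
- *Sparsity is worth only its 1-norm bound until $\kappa\approx sd$.* Up to that point the methods of [6] are nearly optimal. Beyond it the two assumptions separate. Weak sparsity with $R_1=\sqrt sR$ requires $\Omega(d^2)$ queries once $\kappa\ge d^3/s$ [10], while $\widetilde O(sd)$ suffice under Assumption 4.
- *For noise-free quadratics with $\kappa\ge sd\ln^2d$, the complexity is exactly $\Theta(sd)$.* Write $\nabla F(x)=Hx-a$. With $O(sd)$ values one learns $z^\top H$ and $z^\top a$ for $s+1$ Gaussian vectors $z$. Almost surely this projection is injective on the span of $a$ and any $s$ columns of $H$. Hence every $s$-sparse solution of the projected system is a minimizer.

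### 4.2 Complexity of strongly convex S-ZOO problems

**Theorem 2.** *Let $\kappa=L/\mu$ and $\epsilon\le c_0\mu R^2$. For all $1\le s\le d$ and $\sigma\ge0$,*

$$c\Big[\Phi\Big(\frac\kappa{\ln^2d}\Big)+s+\frac{s\sigma^2}{\mu\epsilon}\Big]\le\mathcal N_{\rm sc}\le C\ell^5\Big[\Phi(\kappa)+\frac{s\sigma^2}{\mu\epsilon}\Big].$$

*Proof.* **Upper bound.** We use standard restarts, with the confidence-boosting device of [16]. Let $x_0=0$ and $R_t=2^{-t}R$. Suppose $x_t$ is $s$-sparse and $\|x_t-x^*\|\le R_t$. Then $F(x_t+\cdot)$ has a $2s$-sparse minimizer. Theorem 1 with accuracy $\mu R_t^2/288$ yields a point within $R_t/12$ of $x^*$ with probability at least $0.9$.

Repeat this $O(\ln\ell)$ times, and select an output that is within $R_t/6$ of more than half the outputs. Except with probability $c/\ell$, such an output exists and lies within $R_t/4$ of $x^*$. Keeping its $s$ largest entries in absolute value gives $x_{t+1}$ with $\|x_{t+1}-x^*\|\le R_t/2$.

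At the first $t$ with $\mu R_t^2\le\epsilon$, make one final run with accuracy $\mu R_t^2$. There are $O(\ell)$ stages. Each run costs $O(\ell^3[\Phi(\kappa)+s\sigma^2/(\mu R_t)^2])$ queries, and $\mu R_t^2\ge\epsilon/4$ throughout. This proves the upper bound.

**Lower bound.** By Lemma 4, it suffices to prove the first term when $\kappa\ge C\ln^2d$ for a large $C$. Let $Q$ be a convex quadratic with $\|\nabla^2Q\|\le L/100$ and $\min Q=Q(x^*)=0$, where $x^*$ is as in Assumption 4. We build a strongly convex function with the same minimizer whose values can be computed from $Q$ wherever $Q$ is not already small.

Put $\Delta=\mu R^2/2$ and

$$F_1=Q+2\mu\|x\|^2,\qquad F_2=\tfrac\mu2\|x-x^*\|^2+6\Delta,\qquad F=\tfrac12\big[F_1+F_2+\omega(F_1-F_2)\big].$$

Here $\omega(t)=|t|$ for $|t|\ge\Delta$, and $\omega(t)=(t^2+\Delta^2)/(2\Delta)$ otherwise. Thus $F\ge\max\{F_1,F_2\}$, with equality when $|F_1-F_2|\ge\Delta$.

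Since $F_1(x^*)\le4\Delta$, we have $F=F_2$ near $x^*$. Since $F_2\le F_1/2+8\Delta$, we have $F_1-F_2\ge\Delta$, and so $F=F_1$, wherever $F_1\ge18\Delta$.

The gradient of $F$ is locally Lipschitz. Almost everywhere, $\nabla^2F$ is a convex combination of $\nabla^2F_1$ and $\nabla^2F_2$, plus

$$\frac{\mathbf 1\{|F_1-F_2|<\Delta\}}{2\Delta}\,(\nabla F_1-\nabla F_2)(\nabla F_1-\nabla F_2)^\top.$$

Let $L_1=L/100+4\mu$. Where the indicator is nonzero, $F_1<18\Delta$ and $F_2<19\Delta$. There $\|\nabla F_1\|^2\le36L_1\Delta$ and $\|\nabla F_2\|^2\le26L_1\Delta$. Consequently $\mu I\preceq\nabla^2F\preceq63L_1I\preceq LI$. So $F$ satisfies Assumptions 3–5, with minimizer $x^*$ and $F^*=6\Delta$.

Run an $n$-query algorithm for the strongly convex class on the values of $F_1$, and also evaluate its output. This run agrees with the run on $F$ until it meets a point with $F_1<18\Delta$. An $\epsilon$-optimal point of $F$ is such a point. Hence, with probability at least $2/3$, $n+1$ values of $Q$ yield a point with $Q<9\mu R^2$. Proposition 2, applied with ratio $\kappa/900$, gives $n+1\ge c\,\Phi(\kappa/\ln^2d)$. Since $n\ge1$ by Lemma 4, the result follows. ∎

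**Remark 2.** In the high-dimensional setting of [1], where $d\ge s\kappa$, the optimal complexity is $\widetilde\Theta(s\kappa+s\sigma^2/(\mu\epsilon))$. If the support were known, the first term would be at most $\widetilde O(s\sqrt\kappa)$. Not knowing the support therefore costs a power of the condition number.

## 5 Concluding remarks

Theorems 1 and 2 determine the query complexity of smooth S-ZOO with a sparse solution in every parameter, up to logarithmic factors. We have not determined those factors. The results concern queries, not arithmetic. The methods for $\kappa\le sd$ run in polynomial time, but Algorithm 1 stores a net of size $(d\kappa)^{O(s)}$. Whether $\widetilde O(sd)$ queries can be achieved in time polynomial in $s$ and $d$ remains open.

## Appendix A. Technical proofs

### A.1 Proof of Proposition 1

**Part (a).** We reweight by leverage scores, as in [17]. Let $\tilde x=(x,1)$ and

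$$P(w)=\mathbb E_S\,w_x^2\tilde x\tilde x^\top+\operatorname{diag}(\rho^2I,0),\qquad\chi_x=w_x^2\,\tilde x^\top P(w)^{-1}\tilde x.$$

Then $\mathbb E_S\chi_x\le d+1$. Start from $w\equiv1$, and halve $w_x$ whenever $\chi_x>8(d+1)$. The matrix $P(w)$ only decreases, so a point whose weight has been halved has $\chi_x>2(d+1)$ from then on. Hence fewer than half of the weights are ever changed. Because some weight stays equal to $1$, $P(w)$ is bounded below by a fixed positive definite matrix, and the process terminates.

For any $h$, put $\tilde h=(h,-\langle h,p\rangle)$. Then

$$\langle h,v_x\rangle^2\le\chi_x\,\tilde h^\top P(w)\tilde h=\chi_x\,h^\top\Sigma h,$$

which gives $v_x^\top\Sigma^{-1}v_x\le8(d+1)\le16d$.

**Part (b).** *Step 1: the norm $\|\cdot\|_\star$.* Let $\varpi$ be the sum of the uniform distribution on the vectors $u_x$ and the uniform distribution on the vectors $\rho\sqrt d\,\Gamma^{-1}e_i$. Its atoms have norm at most $5\sqrt d$. Moreover,

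$$\|h\|_\star=\int|\langle h,u\rangle|\,d\varpi,\qquad\Xi:=\int uu^\top d\varpi=\Gamma^{-1}\Sigma\Gamma^{-1}\succeq I.$$

The identity $\langle h,z\rangle=\int\langle h,u\rangle\langle\Xi^{-1}u,z\rangle\,d\varpi$ yields $\|h\|\le5\sqrt d\,\|h\|_\star$. For $\theta=\Gamma\nabla F(p)$ we have $y_x=\langle\theta,u_x\rangle$, so

$$\|\theta\|_\star\le A+\rho G\le A+\epsilon,\qquad|y_x|\le25d(A+\epsilon).\tag{8}$$

Let $z$ be standard Gaussian and $t=5\sqrt{2d\ln d}$. The same identity gives

$$\mathbb E\sup_{\|h\|_\star\le1}\langle h,z\rangle\le t+25d\int\mathbb E\big(|\langle\Xi^{-1}u,z\rangle|-t\big)_+\,d\varpi\le C\sqrt{d\ln d}.$$

*Step 2: the estimate $\hat\theta$.* By symmetrization and contraction, and since $J\ge\ln d$,

$$\mathbb E\sup_{\|h\|_\star\le1}\Big[\sqrt{2/\pi}\,\|h\|-\frac1{Jk}\sum_i|\langle h,z_i\rangle|\Big]\le C\sqrt{d/k}.$$

Fix $C_1$ so that this supremum is at most $\lambda$ with probability at least $0.9$. By Lemma 1, $\eta:=\frac1{Jk}\sum_i|Y_i-\langle\theta,z_i\rangle|$ is at most $20\epsilon$ with probability at least $0.9$.

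Put $h=\theta-\hat\theta$. On both events, the triangle inequality and the optimality of $\hat\theta$ give

$$\sqrt{2/\pi}\,\|h\|\le\frac1{Jk}\sum_i|\langle h,z_i\rangle|+\lambda\|h\|_\star\le2(\eta+\lambda\|\theta\|_\star)\le40\epsilon+2\lambda(A+\epsilon).\tag{9}$$

*Step 3: the scores.* Condition on an arbitrary value of $\hat\theta$. We use Lemma 1 and the bound $\mathbb E\langle a,z\rangle^2\langle u,z\rangle^2\le3\|a\|^2\|u\|^2$. They show that the sum of the first two terms of (2) differs from $y_x$ by at most $15(\|h\|+\epsilon)\sqrt{d/k}$ in expected absolute value. With probability at least $0.95$, the difference is at most $20$ times this bound.

Each of the following events also has probability at least $0.95$:

$$|\langle h,z_0\rangle|\ge\|h\|/20,\qquad|\langle h,z_0\rangle|\le2\|h\|,\qquad|r_0-\langle h,z_0\rangle|\le40\epsilon.$$

Together they imply $\|h\|+\epsilon\le20|r_0|+801\epsilon\le C(\|h\|+\epsilon)$. So with probability at least $0.8$, the value (2) lies in

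$$\big[\,y_x-C(\|h\|+\epsilon)\sqrt{d/k},\ y_x\,\big].$$

By Hoeffding's inequality, the median lies there except with probability $e^{-J/6}\le1/(100T)$. This proves the first claim.

When (9) holds, the interval has length at most $C_2(A+\epsilon)\max\{d/k,\sqrt{d/k}\}$, which fixes $C_2$. By the choice of $\bar k$, this is at most $(A+\epsilon)\bar k/(16k)$. Since (9) holds with probability at least $0.8$, the second claim follows. ∎

### A.2 Proof of Lemma 3

Assume $n<Nb(b+1)/2$, since otherwise $\tau\ge1$.

**Step 1: nonsingular approximations.** For $\alpha>0$, let $\mathcal W_\alpha$ be the Wishart law with $m=b+1+2\alpha$ degrees of freedom. Its density is proportional to $(\det W)^\alpha e^{-\operatorname{tr}W/2}$, and

$$\mathbb EW=mI,\qquad2\alpha\,\mathbb EW^{-1}=I.$$

Let $\mathcal W^\circ_\alpha$ have density $2\alpha\operatorname{tr}(W^{-1})/b$ with respect to $\mathcal W_\alpha$.

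For a fixed unit vector $a$, the Schur complement $\varsigma=1/(a^\top W^{-1}a)$ has law $\chi^2_{2+2\alpha}$ and is independent of $W-\varsigma aa^\top$. Reweighting by $2\alpha/\varsigma$ changes its law to $\chi^2_{2\alpha}$. Averaging this reweighting over $a$ gives $\mathcal W^\circ_\alpha$. Therefore $\mathcal W_\alpha\to\mathcal W$ and $\mathcal W^\circ_\alpha\to\mathcal W^\circ$ weakly as $\alpha\downarrow0$.

It suffices to prove the lemma for every pair $(\mathcal W_\alpha,\mathcal W^\circ_\alpha)$. Indeed, by the theorems of Lusin and Tietze, we may replace the query rules and the $\psi_B$ by continuous functions. This alters the run with arbitrarily small probability under each of $\mathbb P_0,\dots,\mathbb P_N$. For continuous rules, the inequality passes to weak limits. From now on, fix $\alpha>0$.

**Step 2: the posterior.** We may assume that the functionals are orthonormal, replacing any redundant one by a new one. Complete them to an adaptively chosen orthonormal basis. By Fubini's theorem, the resulting coordinates preserve Lebesgue measure.

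Hence the posterior under $\mathbb P_0$ lives on the part $\Omega$ of the observed affine subspace where all $W_B\succ0$. This set has dimension $Nb(b+1)/2-n$, and the density on it is proportional to $e^{-\phi}$, where

$$\phi=\sum_B\big(\tfrac12\operatorname{tr}W_B-\alpha\ln\det W_B\big).\tag{10}$$

Write $\mathbb E'$ for posterior expectation, and set

$$U_B=2\alpha\,\mathbb E'W_B^{-1},\qquad V_B=\frac{\mathbb E'W_B}m,\qquad t_B=1-\frac{\operatorname{tr}(U_BV_B)}b.$$

These are finite almost surely. The density vanishes on the boundary of $\Omega$ and decays exponentially. Integrating by parts along rays from the posterior mean gives

$$\dim\Omega=\sum_B\mathbb E'\big\langle\tfrac12I-\alpha W_B^{-1},\ W_B-\mathbb E'W_B\big\rangle=\frac m2\sum_B\operatorname{tr}(U_BV_B)-\alpha Nb.$$

Equivalently,

$$\frac1N\sum_Bt_B=\frac{2n}{Nbm}\le\tau.\tag{11}$$

**Step 3: the likelihood ratio.** The likelihood ratio of the observations under $\mathbb P_B$, relative to $\mathbb P_0$, is $r=\operatorname{tr}U_B/b$. Put $r'=\operatorname{tr}V_B/b$. Then $\mathbb E_0r=\mathbb E_0r'=1$.

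By Lemma 5 below, the eigenvalues of $V_B^{1/2}U_BV_B^{1/2}$ lie in $[0,1]$. Thus $t_B\ge0$, and Cauchy–Schwarz for the trace norm gives

$$1-t_B\le\frac1b\operatorname{tr}\Big[\big(V_B^{1/2}U_BV_B^{1/2}\big)^{1/2}\Big]\le\sqrt{rr'}.$$

It follows that $\mathbb E_0(\sqrt r-\sqrt{r'})^2\le2\mathbb E_0t_B$ and $(1-r)_+\le t_B+\sqrt r\,|\sqrt{r'}-\sqrt r|$. Therefore

$$\mathbb E_0\psi_B-\mathbb E_B\psi_B\le\mathbb E_0(1-r)_+\le\mathbb E_0t_B+\sqrt{2\,\mathbb E_0t_B}.$$

Averaging over $B$, and using (11) and concavity, completes the proof. ∎

### A.3 An auxiliary lemma

For a single block, the following is Theorem A.1 of [10]. Our proof uses the $L^2$ method for matrix-weighted Brascamp–Lieb inequalities; see [18].

**Lemma 5.** *Under the density (10) on $\Omega$, every block satisfies $2\alpha\,\mathbb E'W_B^{-1}\preceq m\,(\mathbb E'W_B)^{-1}$.*

*Proof.* It suffices to replace $\Omega$ by a nonempty sublevel set $\Omega'=\{\phi<\gamma\}$ and then let $\gamma\to\infty$. The set $\Omega'$ is smooth, bounded and convex, and all $W_B\succ0$ on its closure. Normalize $e^{-\phi}$ to a probability density on $\Omega'$.

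In Euclidean coordinates on $\Omega'$, write $W=W_B$ and $H_j=\partial_jW$. The $H_j$ are constant symmetric matrices. Fix $a\in\mathbb R^b$, and put

$$g=We^{-\phi},\qquad u=W^{-1}a-(\mathbb E'W)^{-1}a,\qquad\beta=\mathbb E'\,a^\top W^{-1}a.$$

Then $\int gu=0$ and

$$\mathcal V:=\int u^\top gu=\beta-a^\top(\mathbb E'W)^{-1}a.$$

Let $\mathcal Lh=g^{-1}\sum_j\partial_j(g\,\partial_jh)$. By Lax–Milgram and elliptic regularity, the Neumann problem $\mathcal Lh=-u$, $\partial_\nu h=0$ has a solution that is smooth up to the boundary. Set $h_j=\partial_jh$ and $y=\sum_jH_jh_j$. Since $\partial_ju=-W^{-1}H_jW^{-1}a$, integration by parts gives

$$\mathcal V=\sum_j\int(\partial_ju)^\top g\,h_j=-\mathbb E'\,a^\top W^{-1}y\le\sqrt{\beta\ \mathbb E'\,y^\top W^{-1}y}.\tag{12}$$

Next, $g^{-1}\partial_jg=W^{-1}H_j-(\partial_j\phi)I$, so

$$\partial_k\mathcal Lh=\mathcal Lh_k-\sum_j\big(W^{-1}H_kW^{-1}H_j+\partial_{jk}\phi\,I\big)h_j.$$

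Integrating $\mathcal V=\int(\mathcal Lh)^\top g\,\mathcal Lh$ by parts twice yields

$$\mathcal V=\sum_{j,k}\int(\partial_jh_k)^\top g\,\partial_jh_k-\sum_k\int_{\partial\Omega'}h_k^\top g\,\partial_\nu h_k+\mathbb E'\Big[y^\top W^{-1}y+\sum_{j,k}\partial_{jk}\phi\ h_k^\top Wh_j\Big].$$

The first term is nonnegative. Differentiating the Neumann condition tangentially turns the second term into

$$\int_{\partial\Omega'}\sum_{i,i'}g_{ii'}\,\mathrm{II}(\nabla h^{(i)},\nabla h^{(i')}),$$

where $h^{(i)}$ are the components of $h$ and $\mathrm{II}$ is the second fundamental form. This is nonnegative because $\Omega'$ is convex and $g\succ0$.

To bound the last sum, define the tensor

$$\mathcal T=\sum_j(W^{-1/2}H_jW^{-1/2})\otimes(W^{1/2}h_j).$$

The part of $\nabla^2\phi$ coming from block $B$ contributes exactly $\alpha\|\mathcal T\|_F^2$ to that sum. The other blocks contribute nonnegative amounts. The tensor $\mathcal T$ is symmetric in its first two indices, and $(W^{-1/2}y)_i=\sum_l\mathcal T_{ill}$. By Cauchy–Schwarz,

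$$y^\top W^{-1}y\le\frac{b+1}2\sum_i\Big(\mathcal T_{iii}^2+2\sum_{l\ne i}\mathcal T_{ill}^2\Big)\le\frac{b+1}2\|\mathcal T\|_F^2.$$

Hence $\mathcal V\ge\frac m{b+1}\,\mathbb E'\,y^\top W^{-1}y$. Combined with (12), this gives $\mathcal V\le\frac{b+1}m\beta$. That is, $2\alpha\beta\le m\,a^\top(\mathbb E'W)^{-1}a$. ∎
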